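# Downlink Bits or Local Steps: The Price of Variance Reduction in Non-Convex Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance-reduced federated learning (FL) methods such as `FedGLOMO` find an $\epsilon$-stationary point ($\|\nabla f\|^2\le\epsilon$) in $O(\epsilon^{-1.5})$ rounds, against $O(\epsilon^{-2})$ for `FedAvg`. To do so, they send each client a second $d$-dimensional vector along with the model. We determine how much of this extra information is necessary. Suppose that each sampled client evaluates $E\ge2$ gradients around the model and is told $b$ further bits. For smooth non-negative losses, a large population and $d\gtrsim1/\epsilon$, we prove that the optimal number of client contacts is
$$\widetilde\Theta\Big(\min\Big\{\epsilon^{-2},\ \epsilon^{-1.5}\sqrt{d/(E+b)}\Big\}\Big)$$
for all $E+b$ up to $d/\mathrm{polylog}$. Thus one downlink bit is worth one local gradient evaluation, and neither helps until $E+b\approx\epsilon d$. The lower bound allows any randomized local solver, any server and an unlimited uplink. It holds even when the local gradients have inverse-polynomially small noise.

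## 1 Introduction

In federated learning, a server trains a model $w\in\mathbb R^d$ on data held by $n$ clients [2]. Client $i$ has a loss $f_i$, and the server seeks a stationary point of
$$f(w):=\frac1n\sum_{i=1}^nf_i(w).\tag{1}$$
We consider the cross-device regime. Each round reaches $r$ random clients out of a very large population, so a sampled client has typically seen nothing of the training so far.

`FedAvg` sends the current model to these clients, lets them take $E$ local steps, and averages the results. With heterogeneous non-convex losses, its guarantee is $O(\epsilon^{-2})$ rounds. Das et al. [1] improved this to $O(\epsilon^{-1.5})$ with `FedGLOMO`, using smoothness and non-negativity in place of bounded client dissimilarity. They attribute the gain to variance reduction at the server, argue informally that local techniques cannot replace it, and leave lower bounds open.

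The `FedGLOMO` server, however, cannot reduce variance by itself. It also sends the *previous* model, so that a single client can measure how its gradient changed between the two points. `MimeMVR` [3] likewise sends additional vectors. Could a short sketch of the last step do the same job? Could a client make up for the missing vector by exploring its own loss?

Let the losses be $L$-smooth, let $f(w_0)\le\Delta$, and let $b$ be the number of bits a client is told in addition to being placed at the model. Define
$$M:=\frac{L\Delta}{\epsilon},\qquad\theta:=\min\Big\{1,\ \frac1M+\frac{E+b}{d}\Big\}.\tag{2}$$
Our **contributions** are as follows.

**(a)** Every protocol needs $\widetilde\Omega(M^{1.5}/\sqrt\theta)$ client contacts (Theorem 1). No span or zero-respecting condition is imposed on the clients or the server.

**(b)** A simple algorithm, `FedHOP`, attains this bound without logarithmic factors (Theorem 2).

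**(c)** Consequently, if only the model is sent and $E\lesssim d/M$, no choice of local solver and server optimizer beats minibatch SGD by more than logarithms. Beyond this threshold, local work does help, and the number of contacts falls as $E^{-1/2}$.

**(d)** Reaching the $\epsilon^{-1.5}$ rate requires $E+b=\widetilde\Omega(d)$. Unless clients evaluate nearly $d$ gradients, the second vector of `FedGLOMO` is incompressible up to logarithms.

## 2 Related Work

**Methods that send only the model:** These include `FedAvg`, `FedProx` [4], adaptive server optimizers [5] and `FedLOMO` [1]. Their sampling term is of order $1/(r\epsilon^2)$; see [6] for a recent analysis without bounded dissimilarity. Lower bounds for particular local update rules on convex problems appear in [7, 8].

**Lower bounds for non-convex optimization:** Chains of hidden directions are due to Carmon et al. [9]. Arjevani et al. [10] proved that $\epsilon^{-2}$ stochastic gradients are needed under bounded variance, and $\epsilon^{-1.5}$ under mean-squared smoothness. Their first bound does not apply here, because it uses non-smooth sample gradients. Patel et al. [11] give federated upper and lower bounds, the latter for zero-respecting methods. Peng et al. [12] and Chen et al. [13] treat individually smooth losses by spreading each hidden direction weakly over many samples. We borrow this idea, and the use of gates that test alignment with a hidden direction. In all these models, a query can depend on everything the server knows, so the downlink does not enter the bounds.

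**Signals planted in Gaussian noise:** Our hard clients resemble spiked tensor models [14]. We control their queries by a stopped change of measure, in the spirit of the PCA lower bounds of Simchowitz et al. [15]. We also use the power series description of the Gaussian kernel [16].

**Ingredients of the upper bound:** `FedHOP` combines `SPIDER` [17], variance reduction through Hessian-vector products [18], spherical smoothing [19] and randomly rotated signs [20].

*Table 1: Rounds for fixed $L$, $\Delta$ and small $r\ll n$, without uplink compression. Here $\alpha\le n$ is the heterogeneity parameter of [1].*

| Method | Rounds | Sent besides the model |
|---|---|---|
| `FedAvg`, `FedLOMO` [1] | $O(1/(r\epsilon^2))$ | nothing |
| `MimeMVR` [3] | $O(1/(\sqrt r\epsilon^{1.5}))$ | full vectors |
| `FedGLOMO` [1] | $O(\max\{\sqrt{\alpha/n},1/\sqrt r\}\,\epsilon^{-1.5})$ | one full vector |
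| **This work** (both bounds) | $\widetilde\Theta\big(1/(r\epsilon^{1.5}\sqrt{\epsilon+(E+b)/d})\big)$ | $b$ bits |

## 3 Preliminaries

We take $w_0=0$. An **$(E,b)$-protocol** runs for $K$ rounds, and all parties share a random seed. In each round, $r$ clients are drawn uniformly without replacement. A *contact* with a drawn client $i$ has three steps.

1. The server picks a model $w\in\mathbb R^d$ and a *hint* in $\{0,1\}^b$. Both may depend on the entire history and may differ between clients.
2. The client picks $E$ offsets $\xi_1,\dots,\xi_E$ in turn. For each it receives an estimate $\widetilde\nabla(\xi_j)$ of $\nabla f_i(w+\xi_j)$. An offset may be any measurable function of the hint, the seed, the client and round indices, and the earlier answers in this contact.
3. The server receives all the answers.

Finally, the server outputs any point $\widehat w$. It *succeeds* if $\|\nabla f(\widehat w)\|^2\le\epsilon$. We write $N=Kr$ for the number of contacts.

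The model determines where the client stands. Anything else that the client's logic reads, including digits of $w$, is charged to $b$. Without this accounting, a second model could be hidden in the low-order digits of the first. Local SGD, local momentum, local Adam and proximal steps all have $b=0$, whatever the server optimizer or uplink compressor.

## 4 `FedHOP`: Variance Reduction from `H`ints `O`r `P`robes

To track the gradient, the server must estimate its change along the last step $p$. In *hint mode*, used when $b\ge E$, the server cuts $p$ into pieces describable in $b$ bits and assigns a random piece to each client. In *probe mode*, used when $b<E$, the client measures the change along random directions. The server, which knows $p$, then weights these measurements.

**Algorithm 1: `FedHOP`, Server Update**

1. Set $\eta=\sqrt\epsilon/(100L)$, $I=\lceil4000M\rceil$, $\omega=1+d/(E+b)$ and $H=\lceil\sqrt{M/\omega}\rceil$. Let $C_1$ be a large absolute constant.
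2. For $j=0,\dots,I-1$, using as few rounds as each batch allows:
   - If $H$ divides $j$, let $g_j$ be the mean of at least $C_1M$ gradient estimates at $w_j$.
   - Otherwise, let $g_j$ be $g_{j-1}$ plus the mean of at least $C_1H\omega$ difference estimates for $(w_{j-1},p_{j-1})$.
   - Draw a uniformly random orthogonal matrix $O_j$ from the seed. Set $p_j=-\frac{\eta}{\sqrt d}O_j\,\mathrm{sign}(O_j^\top g_j)$, using a fixed unit vector in place of $g_j$ if $g_j=0$.
   - Set $w_{j+1}=w_j+p_j$.
3. Output a uniformly random one of $w_0,\dots,w_{I-1}$.

**Algorithm 2: `FedHOP`, Client Update** (each contact uses fresh randomness)

- *Gradient estimate at $w$.* The model is $w$ in hint mode. In probe mode, it is uniform in the ball of radius $\eta$ around $w$. The estimate is $\widetilde\nabla(0)$.
- *Difference estimate for $(w,p)$, hint mode.* Split the $d$ signs defining $p$ into $R=\lceil d/b\rceil$ blocks of size at most $b$. This writes $p$ as an orthogonal sum $\sum_lp^{(l)}$. Draw a uniform $l$ from the seed. The model is $w+\sum_{l'<l}p^{(l')}$, and the hint is block $l$. The estimate is $R\big(\widetilde\nabla(p^{(l)})-\widetilde\nabla(0)\big)$.
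- *Difference estimate for $(w,p)$, probe mode.* The model is uniform on the segment $[w,w+p]$. The client draws $R=\lfloor E/2\rfloor$ uniform unit vectors $e_l$ from the seed and queries $\pm\eta e_l$. The server forms
$$\frac{d}{2\eta R}\sum_{l=1}^R\langle e_l,p\rangle\big(\widetilde\nabla(\eta e_l)-\widetilde\nabla(-\eta e_l)\big).$$

## 5 Main Results

Our first two assumptions are the conditions on the client losses in [1].

**Assumption 1 (Smoothness).** Every $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2 (Non-negativity).** Every $f_i$ is non-negative, and $f(0)\le\Delta$.

**Assumption 3 (Local oracle).** Offsets satisfy $\|\xi\|\le D$. The answer $\widetilde\nabla(\xi)$ is $\nabla f_i(w+\xi)$ plus independent $\mathcal N(0,\frac{\sigma^2}{d}I_d)$ noise.

**Theorem 1 (Lower bound).** *There is an absolute constant $C_0$ with the following property. Let $\sigma>0$ and $D<\infty$, and put*
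$$\Gamma=\max\{3,\ d,\ n,\ \sqrt\epsilon/\sigma,\ LD/\sqrt\epsilon\},\qquad\ell=\lceil C_0\ln\Gamma\rceil.$$
*Suppose that $d\ge M$, $n\ge M^4$ and $\theta\le\ell^{-26}$. If an $(E,b)$-protocol succeeds with probability at least $1/2$ on every instance satisfying Assumptions 1–3, then*
$$Kr\ \ge\ \ell^{-32}\,\frac{M^{1.5}}{\sqrt\theta}.$$
*This remains true if the instances also satisfy $\|\nabla f_i(w)\|^2\le L\Delta$ for all $i$ and $w$.*

**Theorem 2 (Upper bound).** *Let Assumptions 1–3 hold with $M\ge1$, $\sigma^2\le\epsilon/M$ and $D\ge\sqrt\epsilon/L$. For all $E\ge2$, $b\ge0$, $d$ and $r\le n$, `FedHOP` succeeds with probability at least $0.9$ in*
$$K=O\Big(M+\frac{M^{1.5}}{r\sqrt\theta}\Big)\text{ rounds.}$$

The two theorems match up to logarithms whenever both apply and $r\le\sqrt{M/\theta}$. In the following remarks, $\Gamma$ is polynomial in $M$.

**Remark 1 (When local steps help).** Take $b=0$. For $E\le d/M$, the complexity is $\widetilde\Theta(M^2)$ contacts, which minibatch SGD already attains. For larger $E$, it is $\widetilde\Theta(M^{1.5}\sqrt{d/E})$. This transition is invisible to an analysis that fixes $E$ and lets $d$ grow.

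**Remark 2 (The cost of global momentum).** When $E+b\le d/M$, Theorem 1 confirms the claim of [1] that local variance reduction alone cannot improve the exponent. It also shows that no aggregation rule at the server can. Shortening the second vector to $d/\kappa$ bits, with $E\le d/\kappa$, costs a factor $\widetilde\Theta(\sqrt{\min\{\kappa,M\}})$ under the best possible encoding.

**Remark 3 (Bounded dissimilarity does not help).** Theorem 2 allows arbitrary heterogeneity. The instances of Theorem 1 have client dissimilarity at most $2\sqrt{L\Delta}$.

**Remark 4 (Limitations).** Theorem 1 needs $\sigma>0$ and $D<\infty$, although both enter only through logarithms, whose powers we have not optimized. It follows the rate down to $\widetilde\Theta(M^{1.5})$ and makes no claim for $E+b$ beyond $d/\mathrm{polylog}$. We do not match the additive term $M$ of Theorem 2. Probe mode uploads $\lfloor E/2\rfloor$ vectors per contact, whereas hint mode uploads one.

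### Proof Sketch of Theorem 1

The full proofs are in Appendix A. Here we ignore logarithms and rescale so that $\epsilon=1$. Put $s=\sqrt M$ and $\rho=\theta^{-1/2}$.

Half of the clients, the *checkers*, hold a chain with $T=s\rho$ links. Link $t$ opens only when part of the model is aligned with a random unit vector $u_t$, its *password*. Checkers reveal nothing about a password until it is presented. Passing all the links therefore takes about $Td$ nats of information from elsewhere.

The other clients, the *tellers*, supply a unit force towards the current password. This signal is confined to a window of radius $\rho$. Each teller adds to it a private stationary Gaussian field, with gradients of size $s$ and correlation length $\rho$. The smoothness $s/\rho$ and the range $s\rho$ multiply to $M$, as required.

The signal varies on scale $1$, but only along a few hidden directions. A client that knew them could cancel the field by taking short differences. If its offsets have overlap at most $1/\rho$ with these directions, then the signal appears to vary on scale $\rho$. The field can then imitate it, and the whole contact reveals only $d/s^2$ nats.

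Hints and random exploration produce an overlap of $\sqrt{(E+b)/d}\le1/\rho$. A stopping argument shows that the client cannot use the leaked information to increase the overlap further. Hence $Nd/s^2\gtrsim Td$, that is, $N\gtrsim s^3\rho$.

## 6 Conclusion

In cross-device non-convex FL, the passage from $\epsilon^{-2}$ to $\epsilon^{-1.5}$ is governed by the ratio $(E+b)/d$. Open problems include the corresponding trade-off under a limited uplink, for exact oracles, and for populations small enough that clients return.

---

## Appendix A: Detailed Proofs

### A.1 Detailed Proof of the Lower Bound

#### Definitions used in the proof

The letters $C,c$ denote positive absolute constants that do not depend on $C_0$. We take $C_0$ so large that $\ell$ exceeds any required constant and $e^{-\ell}$ is below any required fixed negative power of $\ell\Gamma$.

**Parameters.** Set
$$m=\lfloor d/3\rfloor,\quad s=\frac{\sqrt M}{\ell^4},\quad\delta=\ell^8\sqrt\theta,\quad\rho=\frac1{\ell^4\delta},\quad T=\lceil s\rho\rceil,\quad m'=\lfloor m/T\rfloor,\quad\overline V=\frac{\ell^{15}m}{M}.$$
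Since $1/M\le\theta\le\ell^{-26}$ and $d\ge M$, we have
$$\ell\le\rho\le s,\qquad\ell\rho\le\Gamma,\qquad m\ge d/4,\qquad m'\ge\ell^{15},\qquad\overline V\ge\ell^{14}.$$

**Smooth steps.** Let $\vartheta$ be the distribution function of $\sum_{j\ge1}U_j/(j(j+1))$, where the $U_j$ are independent and uniform on $[0,1]$. It equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Its density is log-concave, hence positive on $(0,1)$. Differentiating the convolution one factor at a time [21, Theorem 1.3.5] shows that $\vartheta$ is smooth and
$$|\vartheta^{(j)}|\le\prod_{i\le j}2i(i+1)\le(2j)^{2j}.\tag{3}$$
Define
$$A(q)=\vartheta(q-1),\qquad B(q)=\vartheta(q-2),\qquad\Phi(q)=\vartheta\Big(\frac{q+2}8\Big),$$
$$\gamma=\frac1{400}\min_{[-1,5]}\Phi',\qquad\mu=\frac\gamma{10\ell}.$$
Here $\gamma\in(0,1/100]$ is an absolute constant.

**Readings.** For a unit vector $e$, put $\mathrm{rd}(e,\zeta)=\langle e,\zeta\rangle-\frac\gamma2\|\zeta\|^2$. Its gradient in $\zeta$ satisfies
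$$\|e-\gamma\zeta\|^2=1-2\gamma\,\mathrm{rd}(e,\zeta).\tag{4}$$
If $e$ is uniform on the sphere of $\mathbb R^k$ and $\|\zeta\|\le1$ is fixed, then $\Pr(\langle e,\zeta\rangle\ge\tau)\le\exp(-k\tau^2/2)$ [22, Lemma 2.2]. Also, $\mathrm{rd}(e,\zeta)\ge1$ forces $\zeta\ne0$ and $\langle e,\zeta\rangle\ge\sqrt{2\gamma}\|\zeta\|$. So for every fixed $\zeta\in\mathbb R^k$,
$$\Pr(\mathrm{rd}(e,\zeta)\ge1)\le\exp(-\gamma k).\tag{5}$$

**Hidden vectors.** Write $w=(x,y,z^{(1)},\dots,z^{(T)})$ with $x,y\in\mathbb R^m$ and $z^{(t)}\in\mathbb R^{m'}$. The losses ignore any remaining coordinates. Put $v=(x,y)$. Draw the following independently:

- a uniform orthonormal frame $a_1,\dots,a_\ell$ in the $x$-block;
- uniform unit vectors $u_1,\dots,u_T$ in the $y$-block;
- a uniform unit vector $c_t$ in each block $z^{(t)}$.

Fix distinct *addresses* $\alpha_1,\dots,\alpha_T\in\{\pm1\}^\ell$. Define the scalars
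$$x_j=\langle a_j,x\rangle,\qquad y_t=\langle u_t,y\rangle,\qquad q_t=\mathrm{rd}(u_t,y),\qquad z_t=\mathrm{rd}(c_t,z^{(t)}),$$
with the conventions $z_0=6$ and $z_{T+1}=-2$.

**Checkers.** Let
$$\lambda_t=B(z_{t-1})(1-A(z_t)),\qquad\beta_t=\frac13\Big(1+\frac1\ell\sum_{j=1}^\ell\Phi(\alpha_{tj}x_j)+A(q_t)\Phi(z_t)\Big),\qquad J=\sum_{t=1}^T\lambda_t\beta_t.$$
Note that $\beta_t\in[1/3,1]$. Let $\mathrm{hub}$ be the function that vanishes at $0$ and whose gradient is the projection onto the ball of radius $\ell$. It is non-negative and $1$-smooth, and equals $\frac12\|\cdot\|^2$ on that ball. Define
$$\begin{aligned}F(w)={}&\frac\gamma\ell\,\mathrm{hub}(x)+\mu\gamma\,\mathrm{hub}(y)+\gamma\sum_{t=1}^T\mathrm{hub}(z^{(t)})\\&-\sum_{t=1}^T\Big[A(z_t)+\big(A(z_t)+A(z_{t+1})\big)\Phi(z_t)\Big]+e^{-J}.\end{aligned}$$

**Tellers.** Let $W(v)=\exp(-\|v\|^2/(2\rho^2))$. The signal and the field are
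$$h(v)=-\mu W(v)\sum_{t=1}^T\Phi(y_t)\prod_{j=1}^\ell A(\alpha_{tj}x_j),\qquad G(v)=\frac{s\rho}{\sqrt m}W(v)\sum_\kappa g_\kappa\frac{(v/\rho)^\kappa}{\sqrt{\kappa!}}.$$
Here $\kappa$ ranges over multi-indices and the $g_\kappa$ are independent standard Gaussians. The field is almost surely smooth. Its covariance is $\frac{s^2\rho^2}mW(v-v')$, so its law is translation invariant. Let $\chi(v)=1-\vartheta(\|v\|/\Gamma-3)$.

Near any point, at most one summand of $h$ is nonzero. Hence, with $\varrho=\|v\|/\rho$,
$$|h|\le\mu,\qquad\|\nabla h(v)\|\le C(1+\varrho)e^{-\varrho^2/2},\qquad\|\nabla^2h\|\le C.\tag{6}$$
The same bounds hold if some summands are omitted. In particular, the gradient is at most $e^{-\ell}$ when $\|v\|\ge\ell\rho$.

**The instance.** There are $\lfloor n/2\rfloor$ checkers, each with loss $F+3T$. There are $\lfloor n/2\rfloor$ tellers, with losses $h+\chi G_i+\ell s\rho+1$ for independent copies $G_i$ of $G$. If $n$ is odd, the last client has loss $0$.

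Let $\mathcal G$ be the event that, for every $t\le T$, some point queried at a checker has $q_t\ge1$.

#### Proof of Theorem 1

Put $\Lambda=\ell^4s\sqrt\epsilon/(\rho L)$ and give the protocol the rescaled losses $w\mapsto\Lambda\ell^2\sqrt\epsilon\,f_i(w/\Lambda)$. On the event of Lemma 1, these are non-negative and $L$-smooth. They are at most $\Delta$ at the origin, and their squared gradient norms are at most $L\Delta$.

From now on, we work in the unscaled coordinates. Success means $\|\nabla f(\widehat w)\|\le\ell^{-2}$. Offsets have norm at most $D/\Lambda\le\Gamma$. Each coordinate of the oracle noise has standard deviation
$$\nu=\frac{\sigma}{\ell^2\sqrt{\epsilon d}}\ge(\ell\Gamma)^{-2}.$$
We may assume $N\le M^2/4$, since otherwise the claim holds. There are then $Q=NE\le\Gamma^3$ queries. Some client is contacted twice with probability at most $N^2/(2n)\le1/32$.

By Lemmas 1 and 2, the output has $z_T>5$ with probability at least $0.49$. By Lemma 3(a), $\mathcal G$ has probability at least $0.48$. We can therefore fix the protocol's randomness and a sequence of *distinct* clients such that $\mathcal G$ has conditional probability at least $1/3$.

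With these fixed, let $\mathbb P$ be the joint law of the hidden vectors and all the answers. Let $\mathbb P_0$ be the corresponding law when $h$ is deleted from every teller. Lemma 4, data processing for the event $\mathcal G$, and Lemma 3(b) give
$$N\overline V\ \ge\ \mathrm{KL}(\mathbb P\|\mathbb P_0)\ \ge\ \mathbb P(\mathcal G)\ln\frac1{\mathbb P_0(\mathcal G)}-\ln2\ \ge\ \frac{\gamma mT}7.$$
Since $T\ge\ell^{-16}\sqrt{M/\theta}$, we obtain $N\ge\frac\gamma7\ell^{-31}M^{1.5}/\sqrt\theta\ge\ell^{-32}M^{1.5}/\sqrt\theta$. ∎

#### Lemmas used in the proof of Theorem 1

**Lemma 1 (Regularity).** *With probability at least $0.99$, both of the following hold.*

*(a) Every $f_i$ is non-negative and $(\ell^2s/\rho)$-smooth, with $f_i(0)\le\ell^2s\rho$ and $\|\nabla f_i\|\le\ell^2s$.*

*(b) For all $w$, if $\|\nabla f(w)\|\le\ell^{-2}$ then $\|\nabla(F+h)(w)\|\le\mu\gamma$.*

*Proof.* We begin with the checkers. The functions $A,B,\Phi$ vary only on $[-2,6]$. By (4), their compositions with a reading have first and second derivatives bounded by $C$. Each bracket in $F$ involves at most two adjacent blocks. So the sum of the brackets has Hessian norm at most $C$ and gradient norm at most $C\sqrt T$.

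Each $\lambda_t$ is non-negative and $C$-smooth, so $\|\nabla\lambda_t\|^2\le C\lambda_t$. Each $\beta_t$ has bounded first and second derivatives. Fix a unit direction, and let $\varepsilon_t$ be the norm of its part in the blocks $z^{(t-1)},z^{(t)}$. The first two derivatives of $\lambda_t\beta_t$ in this direction are at most $C(\varepsilon_t^2+\lambda_t)$ in absolute value. Since $\sum_t\varepsilon_t^2\le2$ and $\sum_t\lambda_t\le3J$, we get
$$\|\nabla J\|,\ \|\nabla^2J\|\le C(1+J).$$
Thus $e^{-J}$ has bounded first and second derivatives. Altogether, $F$ is $C$-smooth, $\|\nabla F\|\le C\ell\sqrt T$, $F\ge-3T$ and $F(0)\le1$. This proves (a) for the checkers.

For the tellers, let $X(\bar v)=\frac{\sqrt m}{s\rho}G(\rho\bar v)$. For $j\in\{0,1,2\}$, consider the Gaussian process $\partial_e^jX(\bar v)$, indexed by $\|\bar v\|\le4\Gamma$ and unit vectors $e$. Its variance is at most $3$. It is $C$-Lipschitz in $L^2$ as a function of $(\bar v,e)$, because the directional derivatives of the covariance $\exp(-\|\bar v-\bar v'\|^2/2)$ up to order six are bounded by $C$.

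Its covering numbers are therefore at most $(C\Gamma/\varepsilon)^{4m}$, and Dudley's entropy bound gives an expected supremum of at most $C\sqrt{m\ln\Gamma}$. By the Borell–TIS inequality, the supremum exceeds its mean by $\tau$ with probability at most $\exp(-\tau^2/6)$ [23, Theorems 1.3.3 and 2.1.1]. So, except with probability $\exp(-cm\ell^2)$,
$$\|\nabla^jG(v)\|\le\ell s\rho^{1-j}\qquad(j=0,1,2;\ \|v\|\le4\Gamma).$$
Apply this to every $G_i$, and to $\lfloor n/2\rfloor^{-1/2}\sum_iG_i$, which has the same law. The total failure probability is at most $0.01$. Together with (6) and $\|\nabla^j\chi\|\le C\rho^{-j}$, this proves (a) for the tellers.

Finally, up to an additive constant, $f=\frac{\lfloor n/2\rfloor}n(F+h+\chi\overline G)$, where $\overline G$ is the mean of the fields. We have $\|\nabla(\chi\overline G)\|\le C\ell s/\sqrt n\le\ell^{-2}$. Hence $\|\nabla f\|\le\ell^{-2}$ implies $\|\nabla(F+h)\|\le4\ell^{-2}\le\mu\gamma$. ∎

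**Lemma 2 (No early stationary point).** *If $\|\nabla(F+h)(w)\|\le\mu\gamma$, then $z_T>5$.*

*Proof.* **Step 1: every block has norm at most $\ell$.** Suppose that $x$, $y$ or some $z^{(t)}$ has a larger norm. The gradient of its $\mathrm{hub}$ term then has norm $\gamma$, $\mu\gamma\ell$ or $\gamma\ell$, respectively. The other terms contribute at most $C/\sqrt\ell$, $C\mu$ or $0$ to that block. For $x$, this uses $e^{-J}\sum_t\lambda_t\le3$. For the others, it uses that every reading of such a long block is below $-2$. In each case the hypothesis is violated.

**Step 2: the completed links form a prefix.** Let $\pi_t$ be minus the derivative of the second line of $F$ with respect to the scalar $z_t$. Its only negative contribution is $-e^{-J}B(z_{t-1})A'(z_t)\beta_t$, which is outweighed by the term $A'(z_t)$. Therefore
$$\pi_t\ge\omega_t\Phi'(z_t)\ge0,\qquad\text{where }\ \omega_t:=A(z_t)+A(z_{t+1})+\tfrac13e^{-J}\lambda_tA(q_t).$$
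The gradient in block $t$ equals $c_t-(1+\pi_t)(c_t-\gamma z^{(t)})$. By (4),
$$(1+\pi_t)^2(1-2\gamma z_t)\le(1+\mu\gamma)^2\le1+2\gamma.$$
This gives $z_t\ge-1$. If $z_t\le5$ and $\omega_t\ge1/20$, then $\pi_t\ge20\gamma$, and the left side is at least $(1+40\gamma)(1-10\gamma)>1+2\gamma$. Hence
$$\omega_t\ge1/20\quad\Longrightarrow\quad z_t>5.\tag{7}$$
In particular, $A(z_t)\ge1/2$ implies both $z_t>5$ and $z_{t-1}>5$. The indices with $A(z_t)\ge1/2$ thus form a prefix. If this prefix contains $T$, we are done.

Otherwise, let $t$ be the first index outside it. Then $B(z_{t'})=0$ for $t'\ge t$. So $\lambda_t\ge1/2$ and all other $\lambda_{t'}$ vanish. It follows that $J\le1$ and $\bar\lambda:=\frac13e^{-J}\lambda_t\ge1/20$.

**Step 3: $x$ holds the address $\alpha_t$.** The derivative of $h$ along $a_j$ is at most $5\mu=\gamma/(2\ell)$ in absolute value. With $\tilde x=\alpha_{tj}x_j$, the hypothesis gives
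$$|\gamma\tilde x-\bar\lambda\Phi'(\tilde x)|\le\gamma.$$
This fails for $\tilde x<-1$. It fails on $[-1,5]$, where $\bar\lambda\Phi'\ge20\gamma$. It also fails for $\tilde x\ge6$, where $\Phi'=0$. So $5<\alpha_{tj}x_j<6$ for all $j$, and $h=-\mu W\Phi(y_t)$ near $w$.

Let $x_\perp$ be the part of $x$ orthogonal to all the $a_j$. The corresponding part of the gradient is $(\gamma/\ell+|h|/\rho^2)x_\perp$. Hence $\|x_\perp\|\le1$ and $\|x\|^2\le37\ell$.

**Step 4: $y$ holds the password $u_t$.** With $\pi=\bar\lambda A'(q_t)\Phi(z_t)\ge0$, the gradient in $y$ is
$$\big(\mu\gamma+|h|/\rho^2+\gamma\pi\big)y-\big(\mu W\Phi'(y_t)+\pi\big)u_t,$$
and $|h|/\rho^2\le\mu\gamma$. The hypothesis gives $\|y-y_tu_t\|\le1$ and $y_t\ge-1$.

If $y_t\le5$, then $\|v\|^2\le37\ell+26\le\rho^2$, so $W\ge1/2$. The component along $u_t$ is then at most
$$5(2\mu\gamma+\gamma\pi)-200\mu\gamma-\pi<-\mu\gamma.$$
If $y_t>1/\gamma$, then $\Phi'(y_t)=0$ and this component exceeds $\mu\gamma$. Thus $5<y_t\le1/\gamma$, which gives $q_t\ge y_t/2-\gamma/2>2$.

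Now $A(q_t)=1$, so $\omega_t\ge\bar\lambda\ge1/20$. By (7), $z_t>5$, contradicting the choice of $t$. ∎

**Lemma 3 (Passwords).**

*(a) The probability that the output has $z_T>5$ while $\mathcal G$ fails is at most $0.01$.*

*(b) $\mathbb P_0(\mathcal G)\le\exp(-\gamma mT/2)$.*

*Proof.* (a) Fix $t$. Obtain $F^{[t]}$ from $F$ by replacing the scalars $z_t,\dots,z_T$ with $-2$. The two functions agree near any point at which $q_t<1$ and $z_t,\dots,z_T<1$.

Run the protocol with $F^{[t]}$ in place of $F$, using the same randomness. This run is independent of $c_t,\dots,c_T$. By (5), except with probability $(Q+1)T\exp(-\gamma m')$, all its queried points and its output have $z_t,\dots,z_T<1$.

On that event, suppose that no checker query of the true run has $q_t\ge1$. By induction over the queries, the two runs coincide, and so the true output has $z_T<1$. A union bound over $t$ gives a total probability of at most $(Q+1)T^2\exp(-\gamma m')\le0.01$.

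(b) Number the queries in order of execution, ordering the contacts within each round arbitrarily. Fix $\iota_1,\dots,\iota_T\in[Q]$. Consider the event that, for each $t$, query $\iota_t$ is the first checker query with $q_t\ge1$.

Under $\mathbb P_0$, the vector $u_t$ enters the losses only through $A(q_t)$. On the event considered, the run therefore coincides with a modified run in which $A(q_t)$ is replaced by $0$ before query $\iota_t$, for every $t$. In the modified run, query $\iota_t$ depends on the passwords only through those $u_{t'}$ with $\iota_{t'}<\iota_t$.

Expose the passwords in nondecreasing order of $\iota_t$. By independence and (5), the event has probability at most $\exp(-\gamma mT)$. Summing over the $Q^T$ choices proves the claim. ∎

The remaining lemmas concern a single contact with a teller. Call a subspace $S\subset\mathbb R^{2m}$ **blind** if $\|\Pi_Se\|\le\delta$ for every $e\in\{a_1,\dots,a_\ell,u_1,\dots,u_T\}$. Here $\Pi_S$ denotes orthogonal projection.

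For query points with $(x,y)$-parts $v_1,\dots,v_j$, let $\mathbf h_j$ be the stacked gradients of $h$. Let $\Sigma_j$ be the covariance that the stacked answers would have if these points were fixed in advance. Put
$$V_j=\mathbf h_j^\top\Sigma_j^{-1}\mathbf h_j.$$

**Lemma 4 (Information per contact).** $\mathrm{KL}(\mathbb P\|\mathbb P_0)\le N\overline V$.

*Proof.* Given the hidden vectors and the past, only teller contacts have different laws under $\mathbb P$ and $\mathbb P_0$. Each of them uses a fresh field, because the clients are distinct. By the chain rule and Lemma 5(a), it suffices to show that $\mathbb E_{\mathbb P}V_E\le2\overline V$ for each such contact.

Let $v_0$ be the $(x,y)$-part of the model. If $\|v_0\|>2\Gamma$, every query has $\|v\|\ge\Gamma\ge\ell\rho$. Lemma 5(c) with $P=0$ then gives $V_E\le Ee^{-2\ell}/\nu^2\le1$.

Suppose now that $\|v_0\|\le2\Gamma$, so that $\chi=1$ and $\nabla\chi=0$ at every query. Let $S_j$ be the span of the $(x,y)$-parts of $\xi_1,\dots,\xi_j$, with $S_0=\{0\}$. Let $\tau$ be the largest $j\le E$ for which $S_j$ is blind. Since $\xi_{j+1}$ is determined by the first $j$ answers, $\tau$ is a stopping time. By Lemma 6, $V_\tau\le\overline V$.

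Consider this contact with $h$ deleted. By translation invariance of the field, the law of the answers does not depend on the model. The law of $S_E$ therefore depends only on the hint $\mathsf m$. Let $\pi_{\mathsf m}$ be the probability under this law that $S_E$ is not blind. It is a function of the hidden vectors alone. Lemma 5(b) gives
$$\mathbb P(\tau<E\mid\text{hidden vectors, past})\le e^{\overline V/2}\Big(\sum_{\mathsf m\in\{0,1\}^b}\pi_{\mathsf m}\Big)^{1/2}.\tag{8}$$
The right side no longer depends on what the server knows or sends.

The unit sphere of a fixed subspace $S$ of dimension at most $E$ has a $\frac12$-net of size at most $5^E$. If $\|\Pi_Se\|>\delta$, some point of the net has inner product above $\delta/2$ with $e$. Each $a_j$ and $u_t$ is uniform on a sphere in $\mathbb R^m$, so
$$\mathbb E\,\pi_{\mathsf m}\le(\ell+T)\,5^E\exp(-m\delta^2/8).$$
By the choice of $\delta$,
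$$\frac{m\delta^2}8\ge\frac\ell8\overline V+\frac{\ell^{16}}{32}(E+b).$$
Averaging (8) and using Jensen's inequality, we get
$$\mathbb P(\|v_0\|\le2\Gamma,\ \tau<E)\le\Big(e^{\overline V}\,2^b\,5^E(\ell+T)\exp(-m\delta^2/8)\Big)^{1/2}\le e^{-\ell}.$$
Outside this event, $V_E\le\overline V$. On it, Lemma 5(c) with $P=0$ gives $V_E\le CE/\nu^2\le C\ell^4\Gamma^5$. Therefore $\mathbb E_{\mathbb P}V_E\le\overline V+1\le2\overline V$. ∎

For a polynomial $P(v)=\sum_\kappa p_\kappa(v/\rho)^\kappa$, define $\|P\|_{\mathcal F}^2=\sum_\kappa\kappa!\,p_\kappa^2$.

**Lemma 5 (Adaptive Gaussian observations).** *Fix the hidden vectors, the model and the hint. Let $\mathbb Q$ and $\mathbb Q_0$ be the laws of a fresh teller's answers with and without $h$.*

*(a) $\mathrm{KL}(\mathbb Q\|\mathbb Q_0)=\frac12\mathbb E_{\mathbb Q}V_E$.*

*(b) Let $\tau\le E$ be a stopping time with $V_\tau\le\overline V$ always. Every event $\mathcal B$ determined at time $\tau$ satisfies $\mathbb Q(\mathcal B)\le e^{\overline V/2}\,\mathbb Q_0(\mathcal B)^{1/2}$.*

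*(c) For any points $v_1,\dots,v_j$ and any polynomial $P$,*
$$V_j\le\frac m{s^2\rho^2}\|P\|_{\mathcal F}^2+\frac1{\nu^2}\sum_{i\le j}\|\nabla(h-\chi WP)(v_i)\|^2.$$

*Proof.* A fixed sequence of answers determines the query points. Integrate out the field with these points held fixed. The density of the first $j$ answers at that sequence is then the density of $\mathcal N(\mathbf h_j,\Sigma_j)$ under $\mathbb Q$, and of $\mathcal N(0,\Sigma_j)$ under $\mathbb Q_0$.

By block Cholesky factorization, the likelihood ratio is
$$\mathcal L_j=\exp\sum_{i\le j}\Big(\langle\psi_i,Z_i\rangle-\tfrac12\|\psi_i\|^2\Big),\qquad\text{with }\ \sum_{i\le j}\|\psi_i\|^2=V_j.$$
Here $\psi_i$ is determined by the earlier answers. Given those answers, $Z_i$ is $\mathcal N(0,I)$ under $\mathbb Q_0$ and $\mathcal N(\psi_i,I)$ under $\mathbb Q$. Taking $\mathbb E_{\mathbb Q}\ln\mathcal L_E$ proves (a).

The process $\mathcal L_j^2e^{-V_j}$ is a $\mathbb Q_0$-martingale with mean one. Hence $\mathbb E_{\mathbb Q_0}\mathcal L_\tau^2\le e^{\overline V}$, and Cauchy–Schwarz gives (b).

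For (c), let $\mathsf A$ map a coefficient sequence $(g_\kappa)$ to the stacked gradients of $\chi G$. Then $\Sigma_j=\mathsf A\mathsf A^\top+\nu^2I$. The sequence $g^*_\kappa=\frac{\sqrt m}{s\rho}\sqrt{\kappa!}\,p_\kappa$ produces the function $\chi WP$. Write $\mathbf h_j=\mathsf Ag^*+\mathbf r$. For any vector $\zeta$, Cauchy–Schwarz gives
$$(\zeta^\top\mathbf h_j)^2\le\big(\|g^*\|^2+\|\mathbf r\|^2/\nu^2\big)\,\zeta^\top\Sigma_j\zeta.$$
Take $\zeta=\Sigma_j^{-1}\mathbf h_j$. ∎

**Lemma 6 (The field imitates the signal).** *Let $S$ be blind. If $j\le E$ and $v_1,\dots,v_j\in v_0+S$ all have norm at most $3\Gamma$, then $V_j\le\overline V$.*

*Proof.* Let $v_*=\Pi_{S^\perp}v_0$, the shortest vector of $v_0+S$. If $\|v_*\|\ge\ell\rho$, then (6) and Lemma 5(c) with $P=0$ give $V_j\le1$. Assume from now on that $\|v_*\|<\ell\rho$.

**Only one link matters.** For $v\in v_0+S$ we have $v-v_*=\Pi_Sv$. Therefore
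$$|\langle e,v-v_*\rangle|\le\delta\|v\|\qquad\text{for all }e\in\{a_1,\dots,a_\ell,u_1,\dots,u_T\}.\tag{9}$$
Consider a link whose address differs from the sign pattern of $(\langle a_i,v_*\rangle)_i$, where zero counts as positive. By (9), its summand in $h$ vanishes near $v$ unless $\|v\|\ge1/\delta\ge\ell\rho$. By (6), all such links together contribute a gradient of norm at most $e^{-\ell}$ at each query. If no other link exists, take $P=0$. Otherwise, let $t$ be the remaining link.

**A polynomial substitute.** Write the summand of link $t$ as $-\mu W(v)\Psi(U^\top v)$. The columns $e_0,\dots,e_\ell$ of $U$ are the orthonormal vectors $u_t,\alpha_{t1}a_1,\dots,\alpha_{t\ell}a_\ell$, and $\Psi$ is a product of $\ell+1$ smooth steps. By (3), each partial derivative of $\Psi$ of order $k\le\ell+1$ is at most $\Theta^k$ in absolute value, where $\Theta=4(\ell+1)^2$. Our parameters satisfy
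$$(\ell+1)\,\Theta\,\delta\rho=4(\ell+1)^3/\ell^4\le e^{-1}.\tag{10}$$
Let $\Psi_\ell$ be the Taylor polynomial of $\Psi$ of degree $\ell$ at $o=U^\top v_*$. Define
$$P_0(v)=\Psi_\ell(o+U^\top\Pi_Sv)+\big\langle\nabla\Psi_\ell(o+U^\top\Pi_Sv),\ U^\top(\Pi_{S^\perp}v-v_*)\big\rangle.$$
This is the first-order expansion of $\Psi_\ell(U^\top v)$ in the directions orthogonal to $S$. The two functions therefore have the same value and gradient on $v_0+S$.

**Approximation error.** Let $v\in v_0+S$ and $\varrho=\|v\|/\rho$. By (9) and (10), $\Theta\|U^\top v-o\|_1\le\varrho/e$. Taylor's theorem gives, at the point $U^\top v$,
$$|\Psi-\Psi_\ell|\le\frac{(\varrho/e)^{\ell+1}}{(\ell+1)!}\le e^{\varrho-\ell},\qquad|\partial_i(\Psi-\Psi_\ell)|\le\Theta\frac{(\varrho/e)^\ell}{\ell!}\le\Theta e^{\varrho-\ell}.$$
The window $W=e^{-\varrho^2/2}$ and its gradient absorb the factor $e^\varrho$. With $P=-\mu P_0$, we get $\|\nabla(h-\chi WP)\|\le C\ell^3e^{-\ell}$ at every query. The second term in Lemma 5(c) is thus at most $1$.

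**Norm.** The norm $\|\cdot\|_{\mathcal F}$ is invariant under rotations of $v$, since its reproducing kernel is $\exp(\langle v,v'\rangle/\rho^2)$. Rotating $\zeta$ onto a coordinate axis shows the following. Multiplying a polynomial of degree less than $k$ by $\langle\zeta,v\rangle$ increases its norm by a factor of at most $\sqrt k\,\rho\|\zeta\|$.

Each coordinate of $U^\top\Pi_Sv$ is such a linear form, with $\|\zeta\|\le\delta$. By (10), the degree-$k$ part of $\Psi_\ell(o+U^\top\Pi_Sv)$ has norm at most
$$\frac{(\ell+1)^k\Theta^k}{k!}\sqrt{k!}\,(\rho\delta)^k\le e^{-k}.$$
So this polynomial has norm at most $2$. In the same way, each $\partial_i\Psi_\ell(o+U^\top\Pi_Sv)$ has norm at most $2\Theta$.

Multiplying the latter by $\langle\Pi_{S^\perp}e_i,v\rangle-\langle e_i,v_*\rangle$ costs a factor of at most $\sqrt\ell\rho+\|v_*\|\le2\ell\rho$. Hence $\|P_0\|_{\mathcal F}\le C\ell^4\rho$ and $\|P\|_{\mathcal F}\le C\ell^3\rho$. Lemma 5(c) now yields
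$$V_j\le C\ell^6m/s^2+1=C\ell^{14}m/M+1\le\overline V.\qquad∎$$

### A.2 Detailed Proof of the Result for `FedHOP`

In hint mode, put $\bar f_i=f_i$. In probe mode, let $\bar f_i(w)$ be the average of $f_i$ over the ball of radius $\eta$ around $w$. Let $\bar f=\frac1n\sum_i\bar f_i$. These functions are non-negative and $L$-smooth. Moreover,
$$\|\nabla\bar f-\nabla f\|\le L\eta,\qquad\bar f(0)\le\Delta+L\eta^2/2\le1.5\Delta.$$
Every offset used by the algorithm has norm at most $\eta\le D$.

#### Proof of Theorem 2

Let $\varepsilon_j=g_j-\nabla\bar f(w_j)$. We have $\|p_j\|=\eta$. By rotational symmetry, the conditional mean of $p_j$ is $-\eta c_d\,g_j/\|g_j\|$. Here $c_d$ is $\sqrt d$ times the mean absolute value of one coordinate of a uniform unit vector, so $\sqrt{2/\pi}\le c_d\le1$. Also,
$$\langle\nabla\bar f(w_j),\,g_j/\|g_j\|\rangle\ge\|\nabla\bar f(w_j)\|-2\|\varepsilon_j\|,$$
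and this holds with any unit vector when $g_j=0$. Smoothness therefore gives
$$\mathbb E\bar f(w_{j+1})\le\mathbb E\bar f(w_j)-\eta c_d\,\mathbb E\|\nabla\bar f(w_j)\|+2\eta\,\mathbb E\|\varepsilon_j\|+\frac{L\eta^2}2.\tag{11}$$

We show by induction that $\mathbb E\bar f(w_j)\le2\Delta$. Suppose this holds up to step $j$. The error $\varepsilon_j$ is the sum of the conditionally centered errors of one gradient batch and at most $H-1$ difference batches. Sampling without replacement does not increase their variances. Difference batches occur only if $\omega<M$, so Lemma 7 gives
$$\mathbb E\|\varepsilon_j\|^2\le\frac{4L\Delta+\sigma^2}{C_1M}+(H-1)\frac{9\omega\epsilon}{C_1H\omega}\le\frac{14\epsilon}{C_1}\le\frac\epsilon{400^2}$$
for large $C_1$. The last two terms of (11) then total at most $\epsilon/(10^4L)$. Over $I\le4001M$ steps, they add up to at most $\Delta/2$. This closes the induction.

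Summing (11) and using $\bar f\ge0$ gives
$$\mathbb E\|\nabla f(\widehat w)\|\le\frac{2\Delta}{c_d\eta I}+L\eta\le0.1\sqrt\epsilon.$$
By Markov's inequality, the algorithm succeeds with probability at least $0.9$.

If $\omega\ge M$, then $H=1$ and the required batch sizes total $O(M^2)$. Otherwise they total $O(M^2/H+MH\omega)=O(M^{1.5}\sqrt\omega)$. In both cases, the total is $O(M^{1.5}/\sqrt\theta)$. Rounding each batch up to whole rounds adds at most $I=O(M)$ rounds. ∎

#### Lemma used in the proof of Theorem 2

**Lemma 7.** *Fix a client $i$. Its gradient estimate has mean $\nabla\bar f_i(w)$ and second moment at most $2L\bar f_i(w)+\sigma^2$. If $\omega<M$, its difference estimate has mean $\nabla\bar f_i(w+p)-\nabla\bar f_i(w)$ and second moment at most $9\omega\epsilon$.*

*Proof.* The first claim follows from $\|\nabla f_i\|^2\le2Lf_i$, the consequence of smoothness and non-negativity used in [1].

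In hint mode, the mean telescopes over the $R$ pieces. We have $\sum_l\|p^{(l)}\|^2=\eta^2$ and $R\le2\omega<2M$. The second moment is therefore at most $RL^2\eta^2+2R^2\sigma^2\le9\omega\epsilon$.

In probe mode, the divergence theorem gives, for a uniform unit vector $e$ and any point $w'$,
$$\nabla^2\bar f_i(w')\,p=\frac d\eta\,\mathbb E\big[\langle e,p\rangle\nabla f_i(w'+\eta e)\big].$$
Averaging over $w'\in[w,w+p]$ gives the stated mean. Given $w'$, the estimate is an average of $R\ge(E+b)/6$ independent terms. Each has mean of norm at most $L\eta$. Since $\mathbb E\langle e,p\rangle^2=\eta^2/d$, each has second moment at most $d(L^2\eta^2+\sigma^2/2)$. The second moment of the estimate is thus at most
$$L^2\eta^2+\frac dR\Big(L^2\eta^2+\frac{\sigma^2}2\Big)\le9\omega\epsilon.\qquad∎$$
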